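# Optimal dimension-free bounds on the tensor spectral $p$-norm and its dual norm via partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Li (Comput Optim Appl 75:609–628, 2020) bounded the spectral $p$-norm and the nuclear $p$-norm of a real tensor by the norms of the subtensors in an arbitrary partition. For every order $d\ge2$ and every $1\le p\le\infty$, we replace their four bounds by the best monotone bounds that depend only on these norms and on the pattern of the partition, the dimensions being unrestricted. Their spectral lower bound and nuclear upper bound are already optimal when $p\le d$. When $p>d$, the optimal ones are attained by tensors built from sign vectors. For matrices and $p>2$, the maximum of the norms of the submatrices can be replaced, up to a constant, by their $\ell_{2p/(p-2)}$-norm, and this exponent is optimal. We find the best constant for $2<p\le2.18$ and for $p=\infty$, where it is $2/\pi$.

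**Keywords** Spectral norm · Nuclear norm · Arbitrary partition · Norm compression · Sharp constant

**Mathematics Subject Classification** 15A60 · 15A69 · 46B28

## 1 Introduction

A tensor $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$ determines the multilinear form $\mathcal T(x^1,\dots,x^d)=\langle\mathcal T,x^1\otimes\cdots\otimes x^d\rangle$. Its spectral $p$-norm, introduced by Lim [13], is
$$\|\mathcal T\|_{p_\sigma}=\max\{\mathcal T(x^1,\dots,x^d):\|x^k\|_p=1,\ k=1,\dots,d\}.$$
The dual norm is the nuclear $p$-norm $\|\mathcal T\|_{p_*}$. Both are NP-hard to compute already for $p=2$ and $d\ge3$ [3, 7], which motivates estimating them from smaller pieces.

Li [11] obtained such estimates for regular partitions and $p=2$, and conjectured them for all tensor partitions. Chen and Li [2, Theorem 3.1] proved more. If $\{\mathcal T_1,\dots,\mathcal T_m\}$ is an arbitrary partition of $\mathcal T$, $a_j=\|\mathcal T_j\|_{p_\sigma}$, $b_j=\|\mathcal T_j\|_{p_*}$ and $\frac1p+\frac1q=1$, then
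$$\|a\|_\infty\le\|\mathcal T\|_{p_\sigma}\le\|a\|_q,\qquad \|b\|_p\le\|\mathcal T\|_{p_*}\le\|b\|_1.\tag{1}$$
Kong [10] gave another proof of the conjecture. For block tensors, Li and Zhao [12] tightened the spectral upper bound by means of the norm compression tensor. For the partition into single entries and large $p$, stronger lower bounds go back to Hardy and Littlewood [6]. We know of no earlier improvement of the spectral lower bound or the nuclear upper bound for arbitrary partitions.

In this paper we determine how far each bound in (1) can be improved if one knows how the index sets of the subtensors overlap, but not how large they are. Theorem 3.1 gives the best monotone bounds for all $d\ge2$ and all $p$. The main work concerns the spectral lower bound for $p>d$. We show that any partitioned tensor can be replaced by one of a fixed size and special form, with the same spectral $p$-norms of subtensors and no larger spectral $p$-norm. For block tensors this yields an exact lower counterpart of norm compression.

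We then derive an explicit bound for $p>d$. It is within a factor $2^{d/2}$ of the optimum for block tensors and for arbitrary partitions of matrices. For matrices and $p>2$ it implies
$$\|\mathcal T\|_{p_\sigma}\ge\tfrac12\|a\|_{2p/(p-2)},\qquad \|\mathcal T\|_{p_*}\le2\|b\|_{2p/(p+2)},$$
where both exponents are read as $2$ when $p=\infty$. The largest ratio between the upper and lower bounds thus drops from $m^{1/q}$ to at most $2\sqrt m$. At $p=\infty$ the constants improve to $2/\pi$ and $\pi/2$, and these are sharp.

Section 2 sets up patterns of partitions and the tools on random signs. Section 3 proves the main theorem. Section 4 treats block tensors, explicit bounds, and optimal exponents and constants.

## 2 Preparation

All tensors are real and of order $d\ge2$, and $q$ is always conjugate to $p$. We write $[m]=\{1,\dots,m\}$, and $x(I)$ for the restriction of a vector $x$ to an index set $I$. For a random vector $X$ we put $\|X\|_{L_p}=(\mathbb E\|X\|_p^p)^{1/p}$, with the usual meaning when $p=\infty$.

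### 2.1 The spectral $p$-norm and nuclear $p$-norm

We use the following facts [2, Propositions 2.1 and 2.4, Lemma 2.5]. The two norms are dual to each other. The tensor $x^1\otimes\cdots\otimes x^d$ has spectral $p$-norm $\prod_k\|x^k\|_q$ and nuclear $p$-norm $\prod_k\|x^k\|_p$.

**Lemma 2.1** *Let $p\le d$. If for each $k$ the vectors $g_1^k,\dots,g_t^k$ have disjoint supports and unit $\ell_q$-norms, then $\|\sum_s\lambda_s\,g_s^1\otimes\cdots\otimes g_s^d\|_{p_\sigma}\le\max_s|\lambda_s|$.*

*Proof* If $\|x^k\|_p=1$, then $\alpha^k=(\langle g_s^k,x^k\rangle)_s$ satisfies $\|\alpha^k\|_d\le\|\alpha^k\|_p\le1$. Hölder's inequality gives $\sum_s\prod_k|\alpha_s^k|\le1$. □

### 2.2 Partitions and their patterns

An *arbitrary partition* [2] of $\mathcal T$ consists of subtensors $\mathcal T_j=\mathcal T(I_j^1,\dots,I_j^d)$, $j\in[m]$, whose nonempty index boxes $I_j^1\times\cdots\times I_j^d$ partition the index set of $\mathcal T$.

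**Definition 2.2** The *type* of a mode-$k$ index $i$ is the set $\{j:i\in I_j^k\}$. Let $C^k$ be the set of types occurring in mode $k$, and let $C_j^k=\{c\in C^k:j\in c\}$. The mode-$k$ indices of type $c$ form the *cell* $J_c^k$. The *pattern* of the partition is $P=(C^1,\dots,C^d)$.

For each $\mathbf c=(c_1,\dots,c_d)\in C^1\times\cdots\times C^d$, the intersection $c_1\cap\cdots\cap c_d$ has exactly one element, denoted by $j(\mathbf c)$. The pattern does not record the sizes of the cells, and any choice of nonempty finite cells gives a partition with pattern $P$.

If all cells are singletons, we speak of a *core tensor* $\mathcal S=(s_{\mathbf c})$. Its subtensors are $\mathcal S_j=\mathcal S(C_j^1,\dots,C_j^d)$. For the pattern of a block tensor with $m_1\times\cdots\times m_d$ blocks, a core tensor has size $m_1\times\cdots\times m_d$, and its subtensors are its entries.

### 2.3 Random signs

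In this subsection $2<p\le\infty$. Let $\varepsilon$ be uniform on $\Omega=\{-1,1\}^m$. Define a norm on $\mathbb R^m$ by $\rho(u)=\|\sum_ju_j\varepsilon_j\|_{L_q}$, and let $\rho^*$ be its dual. Both are invariant under sign changes of coordinates.

Let $\gamma_q$ be the $L_q$-norm of a standard Gaussian variable, and let
$$\kappa_q=\min\{2^{1/2-1/q},\gamma_q\}\ge2^{-1/2}.$$
Haagerup [4] proved that $\kappa_q\|u\|_2\le\rho(u)\le\|u\|_2$, and that $\kappa_q=\gamma_q$ for $1.8474\ldots\le q\le2$. This range includes $2<p\le2.18$. By duality,
$$\|z\|_2\le\rho^*(z)\le\kappa_q^{-1}\|z\|_2.\tag{2}$$

The next inequality is due to Hanner [5] for $m=2$. It is stated for all $m$ in [9], but Jenkins and Tkocz [8] point out an error in that proof. We therefore include a proof, although we use the inequality only as a tool and claim no priority for it. The reduction to a second derivative follows Schechtman [15].

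**Lemma 2.3** *For $1\le q<2$ and $g_1,\dots,g_m\in\mathbb R^n$,*
$$\Big\|\sum_j\varepsilon_jg_j\Big\|_{L_q}\ge\rho(\|g_1\|_q,\dots,\|g_m\|_q).$$

*Proof* The function $\phi(t)=\mathbb E|\sum_jt_j^{1/q}\varepsilon_j|^q$ is positively homogeneous on $\mathbb R_+^m$. If it is convex, then it is subadditive, and summing over the $n$ coordinates proves the lemma. Convexity is clear for $q=1$, so let $q>1$.

For $x,\beta\in\mathbb R^m$ put $R=\sum x_j\varepsilon_j$, $V=\sum\beta_jx_j\varepsilon_j$ and $W=\sum\beta_j^2x_j\varepsilon_j$. For $\lambda>0$ put $h(u)=\lambda+|u|$ and $\psi(u)=u/h(u)$. We first show that
$$\mathbb E[V^2/h(R)]\ge\mathbb E[\psi(R)W].\tag{3}$$
By scaling, assume $|\beta_j|\le1$. Let $\sigma_j(t)=1$ if $t<\beta_j$ and $\sigma_j(t)=-1$ otherwise, and let $R_t=\sum\sigma_j(t)x_j\varepsilon_j$. Then $V=\frac12\int_{-1}^1R_t\,dt$. Set $Z=\frac12\int_{-1}^1\psi(R_t)\,dt$. Since $\mathbb E[\psi(R_t)\varepsilon_j]=\sigma_j(t)\mathbb E[\psi(R)\varepsilon_j]$, we have $\mathbb E[ZV]=\mathbb E[\psi(R)W]$.

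For $s\le t$, split $R=X_1+Y+X_2$ according to whether $\beta_j\le s$, $s<\beta_j\le t$ or $\beta_j>t$. With $D=X_2-X_1$ and $D'=X_2+X_1$,
$$R_s=D+Y,\qquad R_t=D-Y,\qquad R=D'+Y.$$
The functions $F(u)=\psi(u+Y)\psi(u-Y)$ and $G(u)=\frac12(h(u+Y)+h(u-Y))$ are even in $u$ and in $Y$, and nondecreasing in $|u|$. Indeed, $G(u)=\lambda+\max\{|u|,|Y|\}$. For $u\ge|Y|$, both factors of $F$ are nonnegative and increasing. For $|u|\le|Y|$, we have $F(u)=-v/(\lambda^2+2\lambda|Y|+v)$ with $v=Y^2-u^2$.

Thus $(F(D)-F(D'))(G(D)-G(D'))\ge0$. The pair $(D,D')$ is exchangeable and independent of the symmetric variable $Y$. Hence
$$\mathbb E[\psi(R_s)\psi(R_t)h(R)]=\mathbb E[F(D)G(D')]\le\mathbb E[F(D)G(D)]=\tfrac12\mathbb E[R_s\psi(R_t)+R_t\psi(R_s)].$$
Averaging over $s$ and $t$ gives $\mathbb E[Z^2h(R)]\le\mathbb E[ZV]$. Now (3) follows from $V^2/h(R)\ge2ZV-Z^2h(R)$.

Suppose that $R$ vanishes nowhere on $\Omega$. As $\int_0^\infty\lambda^{q-2}(\lambda+|u|)^{-1}d\lambda$ is a positive constant times $|u|^{q-2}$, integrating (3) yields
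$$\mathbb E[|R|^{q-2}(V^2-RW)]\ge0.\tag{4}$$

Consider a closed segment $t+\tau v$, $0\le\tau\le1$, in the open orthant. Put $x_j=(t_j+\tau v_j)^{1/q}$ and $\beta_j=v_j/(q(t_j+\tau v_j))$. The first two derivatives of $R$ in $\tau$ are $V$ and $(1-q)W$. So, wherever no value of $R$ vanishes, the second derivative of $\phi$ is $q(q-1)$ times the left side of (4).

If no value of $R$ vanishes at $\tau=0$, analyticity leaves only finitely many exceptional $\tau$. Since $\phi$ is $C^1$ on the segment, it is convex there. Such starting points are dense, and continuity finishes the proof. □

**Lemma 2.4** *Let $c\subseteq[m]$ and $z\in\mathbb R^m$, and let $u_j\in\mathbb R^n$, $j\in c$, have unit $\ell_p$-norms. There is an odd function $X:\Omega\to\mathbb R^n$, depending only on the signs indexed by $c$, such that $\|X\|_{L_p}\le\rho^*(z)$ and $\mathbb E[\varepsilon_jX]=z_ju_j$ for all $j\in c$.*

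*Proof* By Lemma 2.3, for any $g_1,\dots,g_m\in\mathbb R^n$,
$$\Big|\sum_{j\in c}z_j\langle u_j,g_j\rangle\Big|\le\sum_{j=1}^m|z_j|\|g_j\|_q\le\rho^*(z)\Big\|\sum_{j=1}^m\varepsilon_jg_j\Big\|_{L_q}.$$
By the Hahn–Banach theorem, the functional $\sum_j\varepsilon_jg_j\mapsto\sum_{j\in c}z_j\langle u_j,g_j\rangle$ is represented by some $X$ with $\|X\|_{L_p}\le\rho^*(z)$. Average $X$ over the signs outside $c$ and take the odd part. This preserves the required expectations and does not increase the norm. □

**Definition 2.5** Let $f_j=2^{-m/q}(\omega_j)_{\omega\in\Omega}\in\mathbb R^\Omega$, so that $\|f_j\|_q=1$. The *sign lift* $\widetilde{\mathcal S}$ of a core tensor $\mathcal S$ has the same pattern as $\mathcal S$, and each of its cells is a copy of $\Omega$. Its block at $\mathbf c$ is $s_{\mathbf c}\,f_{j(\mathbf c)}\otimes\cdots\otimes f_{j(\mathbf c)}$.

**Proposition 2.6** *We have $\|\widetilde{\mathcal S}_j\|_{p_\sigma}=\|\mathcal S_j\|_{p_\sigma}$ for every $j$, and*
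$$\|\widetilde{\mathcal S}\|_{p_\sigma}=\max\Big\{\sum_{\mathbf c}s_{\mathbf c}\prod_{k=1}^dz^k_{c_k,j(\mathbf c)}:\ z_c^k\in\mathbb R^m,\ \big\|(\rho^*(z_c^k))_{c\in C^k}\big\|_p\le1\text{ for all }k\Big\}.\tag{5}$$

*Proof* The map $x\mapsto\langle f_j,x\rangle$ sends the unit $\ell_p$-ball of $\mathbb R^\Omega$ onto $[-1,1]$. The map $x\mapsto(\langle f_j,x\rangle)_j$ sends it onto the unit ball of $\rho^*$, because its adjoint satisfies $\|\sum_ju_jf_j\|_q=\rho(u)$. Applying these facts in each cell gives the two assertions. □

## 3 Optimal bounds of the tensor norms

Fix a pattern $P$ and $1\le p\le\infty$. For $x=(x^1,\dots,x^d)$ with $x^k\in\mathbb R^{C^k}$ and $\|x^k\|_p=1$, let $w_j(x)=\prod_k\|x^k(C_j^k)\|_p$. For $a\in\mathbb R_+^m$ define
$$U(a)=\max_x\langle a,w(x)\rangle$$
and
$$L(a)=\begin{cases}\|a\|_\infty,&p\le d,\\[2pt] \min\{\|\widetilde{\mathcal S}\|_{p_\sigma}:\mathcal S\text{ a core tensor},\ \|\mathcal S_j\|_{p_\sigma}=a_j\text{ for all }j\},&p>d.\end{cases}$$
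For $F\in\{L,U\}$ and $b\in\mathbb R_+^m$, let
$$F^\circ(b)=\max\{\langle a,b\rangle:a\in\mathbb R_+^m,\ F(a)\le1\}.$$
All these extrema are over compact sets. In particular, for $p>d$ the set $\{L\le1\}$ is a continuous image of $\{\mathcal S:\|\widetilde{\mathcal S}\|_{p_\sigma}\le1\}$.

**Theorem 3.1** *Let $d\ge2$ and $1\le p\le\infty$. If $\{\mathcal T_1,\dots,\mathcal T_m\}$ is an arbitrary partition of $\mathcal T$ with pattern $P$, $a_j=\|\mathcal T_j\|_{p_\sigma}$ and $b_j=\|\mathcal T_j\|_{p_*}$, then*
$$\|a\|_\infty\le L(a)\le\|\mathcal T\|_{p_\sigma}\le U(a)\le\|a\|_q,\tag{6}$$
$$\|b\|_p\le U^\circ(b)\le\|\mathcal T\|_{p_*}\le L^\circ(b)\le\|b\|_1.\tag{7}$$
*Moreover, for every pattern $P$ and all $a,b\in\mathbb R_+^m$, the following hold among tensors of unrestricted dimensions with pattern $P$.*

- *$L(a)$ and $U(a)$ are the minimum and the maximum of $\|\mathcal T\|_{p_\sigma}$ subject to $\|\mathcal T_j\|_{p_\sigma}=a_j$ for all $j$.*
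- *$L^\circ(b)$ is the maximum of $\|\mathcal T\|_{p_*}$ subject to $\|\mathcal T_j\|_{p_*}=b_j$ for all $j$.*
- *$U^\circ(b)$ is the minimum of $\|\mathcal T\|_{p_*}$ subject to $\|\mathcal T_j\|_{p_*}\ge b_j$ for all $j$.*

*Proof* Proposition 2.6 and (1) give $L(a)\ge\|a\|_\infty$. The boxes partition the index set, so $\|w(x)\|_p=1$ and $U(a)\le\|a\|_q$. The outer inequalities of (7) follow by duality. We treat the four inner bounds in turn, each with its optimality.

**(1) The lower bound in (6).** If $p\le d$, the bound is part of (1). To attain it, use the index sets $C^k\times[m]$ with cells $\{c\}\times[m]$. For each $j$, choose $c_j^k\in C_j^k$ and place $a_j$ at $((c_j^1,j),\dots,(c_j^d,j))$. Set all other entries to zero and apply Lemma 2.1.

Let $p>d$. A minimizing sign lift attains $L(a)$ by Proposition 2.6. It remains to construct from $\mathcal T$ a core tensor $\mathcal S$ with $\|\mathcal S_j\|_{p_\sigma}=a_j$ and $\|\widetilde{\mathcal S}\|_{p_\sigma}\le\|\mathcal T\|_{p_\sigma}$.

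Choose unit $\ell_p$-vectors $x_j^k$ on $I_j^k$ with $\mathcal T_j(x_j^1,\dots,x_j^d)=a_j$. For $c\in C_j^k$, write $x_j^k(J_c^k)=\xi_{j,c}^ku_{c,j}^k$, where $\xi_{j,c}^k\ge0$ and $\|u_{c,j}^k\|_p=1$. Let $\mathcal T_{\mathbf c}=\mathcal T(J_{c_1}^1,\dots,J_{c_d}^d)$, and define
$$s_{\mathbf c}=\mathcal T_{\mathbf c}\big(u^1_{c_1,j(\mathbf c)},\dots,u^d_{c_d,j(\mathbf c)}\big).$$
The form $\mathcal S_j$ is the composition of $\mathcal T_j$ with the $\ell_p$-isometries $(\eta_c)_{c\in C_j^k}\mapsto(\eta_cu_{c,j}^k)_{c\in C_j^k}$. Their ranges contain the vectors $x_j^k$, so $\|\mathcal S_j\|_{p_\sigma}=a_j$.

Take vectors $z_c^k$ attaining (5). In each cell, Lemma 2.4 provides a function $X_c^k:\Omega\to\mathbb R^{J_c^k}$ with $\|X_c^k\|_{L_p}\le\rho^*(z_c^k)$ and
$$X_c^k(\varepsilon)=\sum_{Q\subseteq c,\ |Q|\text{ odd}}\widehat X_c^k(Q)\prod_{j\in Q}\varepsilon_j,\qquad \widehat X_c^k(\{j\})=z_{c,j}^ku_{c,j}^k\quad(j\in c).$$
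Joining the cells of mode $k$ gives a function $X^k$ with $\|X^k\|_{L_p}\le1$.

We now correlate the modes, in the spirit of the multilinear Grothendieck inequalities of Blei [1] and Tonge [17]. Let $\varepsilon^1,\dots,\varepsilon^{d-1}$ be independent and uniform on $\Omega$. Let $\varepsilon^d$ be their entrywise product, which is also uniform. Then $\mathbb E\prod_k\prod_{j\in Q_k}\varepsilon_j^k$ equals $1$ if $Q_1=\cdots=Q_d$, and $0$ otherwise. The only set of odd size contained in all of $c_1,\dots,c_d$ is $\{j(\mathbf c)\}$. Consequently
$$\mathbb E\,\mathcal T_{\mathbf c}\big(X_{c_1}^1(\varepsilon^1),\dots,X_{c_d}^d(\varepsilon^d)\big)=s_{\mathbf c}\prod_kz^k_{c_k,j(\mathbf c)}.$$
Summing over $\mathbf c$ and using Hölder's inequality with $p>d$, we obtain
$$\|\widetilde{\mathcal S}\|_{p_\sigma}=\mathbb E\,\mathcal T\big(X^1(\varepsilon^1),\dots,X^d(\varepsilon^d)\big)\le\|\mathcal T\|_{p_\sigma}\,\mathbb E\prod_k\|X^k(\varepsilon^k)\|_p\le\|\mathcal T\|_{p_\sigma}.$$

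**(2) The upper bound in (6).** The inequality itself is implicit in the proof in [2]. For unit vectors $v^k$, put $x_c^k=\|v^k(J_c^k)\|_p$. Then
$$\mathcal T(v^1,\dots,v^d)\le\sum_ja_j\prod_k\|v^k(I_j^k)\|_p=\langle a,w(x)\rangle\le U(a).$$
For attainment, let $x$ be optimal for $U(a)$. Choose unit $\ell_q$-vectors $g_j^k$ on $C_j^k$ with $\langle g_j^k,x^k(C_j^k)\rangle=\|x^k(C_j^k)\|_p$. The core tensor with subtensors $a_j\,g_j^1\otimes\cdots\otimes g_j^d$ takes the value $U(a)$ at $x$.

**(3) The lower bound in (7).** Let $\alpha\in\mathbb R_+^m$ satisfy $U(\alpha)\le1$. By duality there are $\mathcal X_j$ with $\|\mathcal X_j\|_{p_\sigma}=\alpha_j$ and $\langle\mathcal T_j,\mathcal X_j\rangle=\alpha_jb_j$. By step (2), they form a tensor of spectral $p$-norm at most one. Hence $\|\mathcal T\|_{p_*}\ge\langle\alpha,b\rangle$, which proves the bound.

For attainment, assume $b\ne0$ and put $\lambda=U^\circ(b)$. As $U^\circ$ is monotone, it suffices to find $\mathcal T$ with $\|\mathcal T\|_{p_*}\le\lambda$ and $\|\mathcal T_j\|_{p_*}\ge b_j$. We have $\langle\alpha,b\rangle\le\lambda\max_x\langle\alpha,w(x)\rangle$ for all $\alpha\ge0$. By separation, $b$ lies in the closed convex set $\lambda\operatorname{conv}\{w(x)\}-\mathbb R_+^m$. Thus
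$$b\le\lambda\sum_{s=1}^t\theta_sw(x_s)$$
for some probability vector $\theta$ and some tuples $x_s$ of unit vectors.

If $p\le d$, use the index sets $C^k\times[t]$, place $x_s^k$ on $C^k\times\{s\}$, and set $\mathcal T=\lambda\sum_s\theta_s\,x_s^1\otimes\cdots\otimes x_s^d$. Then $\|\mathcal T\|_{p_*}\le\lambda$. For a given $j$, choose unit $\ell_q$-vectors $g_s^k$ supported on $C_j^k\times\{s\}$ with $\langle g_s^k,x_s^k\rangle=\|x_s^k(C_j^k)\|_p$. Pairing $\mathcal T_j$ with $\sum_sg_s^1\otimes\cdots\otimes g_s^d$ and using Lemma 2.1 gives $\|\mathcal T_j\|_{p_*}\ge\lambda\sum_s\theta_sw_j(x_s)\ge b_j$.

If $p>d$, define the unit vectors $x^k=(\sum_s\theta_s|x_s^k|^p)^{1/p}$ entrywise, taking the all-one vector when $p=\infty$. Hölder's inequality gives $\sum_s\theta_sw_j(x_s)\le w_j(x)$. So $\mathcal T=\lambda\,x^1\otimes\cdots\otimes x^d$ has the required properties.

**(4) The upper bound in (7).** Choose $\mathcal X$ with $\|\mathcal X\|_{p_\sigma}\le1$ and $\langle\mathcal T,\mathcal X\rangle=\|\mathcal T\|_{p_*}$, and put $\alpha_j=\|\mathcal X_j\|_{p_\sigma}$. Step (1) gives $L(\alpha)\le1$, so $\|\mathcal T\|_{p_*}\le\langle\alpha,b\rangle\le L^\circ(b)$.

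Conversely, let $\alpha$ be optimal for $L^\circ(b)$. By step (1), there is $\mathcal X$ with $\|\mathcal X_j\|_{p_\sigma}=\alpha_j$ and $\|\mathcal X\|_{p_\sigma}\le1$. Choose $\mathcal T_j$ with $\|\mathcal T_j\|_{p_*}=b_j$ and $\langle\mathcal T_j,\mathcal X_j\rangle=\alpha_jb_j$. The resulting tensor satisfies $\|\mathcal T\|_{p_*}\ge\langle\mathcal T,\mathcal X\rangle=L^\circ(b)$. □

For $p\le d$, and in particular for $p=2$, the bounds $L$ and $L^\circ$ coincide with those in (1). The theorem shows that improving these two requires more information than the pattern and the norms of the subtensors.

## 4 Discussions and theoretical applications

We begin with block tensors, where the minimization defining $L$ disappears.

**Proposition 4.1** *Let $p>d$, and let $\mathcal T$ be a block tensor with $m$ blocks. Let $\mathcal A$ and $\mathcal B$ be the tensors formed by the spectral and the nuclear $p$-norms of the blocks, respectively. Then*
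$$\|\widetilde{\mathcal A}\|_{p_\sigma}\le\|\mathcal T\|_{p_\sigma}\le\|\mathcal A\|_{p_\sigma},\qquad \|\mathcal T\|_{p_*}\le2^{md(1/q-1/p)}\|\widetilde{\mathcal B}\|_{p_*}.$$
*For any prescribed block norms, each bound is attained for suitable block sizes.*

*Proof* A core tensor feasible for $L(a)$ has entries $\pm a_j$, and these signs do not affect (5). So $L(a)=\|\widetilde{\mathcal A}\|_{p_\sigma}$, while $U(a)=\|\mathcal A\|_{p_\sigma}$ by definition.

The blocks of $2^{md(1/q-1/p)}\widetilde{\mathcal B}$ have nuclear $p$-norms $b_j$. Its inner product with the sign lift of any nonnegative core tensor $\alpha$ is $\langle\alpha,b\rangle$. Its nuclear $p$-norm is therefore at least $L^\circ(b)$, and equality follows from (7). □

The inequality $\|\mathcal T\|_{p_\sigma}\le\|\mathcal A\|_{p_\sigma}$ is that of Li and Zhao [12].

Next we give a bound whose description avoids the $2^m$ sign vectors. For $p>d$ let
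$$\Psi(a)=\max\sum_{j=1}^ma_jy_j^1\cdots y_j^d,$$
where each $y^k\in\mathbb R_+^m$ is subject to
$$\sum_j(y_j^k)^2\mu(C_j^k)^{1-2/p}\le1\quad\text{for every probability measure }\mu\text{ on }C^k.\tag{8}$$
For block tensors, (8) says that the Euclidean norms of the mode-$k$ slices of $y^k$ form a vector of $\ell_p$-norm at most one. From now on, $\frac1r=\frac12-\frac1p$.

**Theorem 4.2** *Let $p>d$. For every pattern,*
$$L(a)\ge\kappa_q^d\Psi(a)\ge2^{-d/2}\Psi(a).$$
*For block tensors, and for every pattern when $d=2$, one also has $L(a)\le\Psi(a)$. When $d=2$, moreover, $\Psi(a)\ge\|a\|_r$.*

*Proof* Let $\mathcal S$ be a core tensor whose subtensors attain their spectral $p$-norms $a_j$ at unit vectors $x_j^k$, extended by zero outside $C_j^k$. Given feasible $y^k$, put $z_{c,j}^k=\kappa_qy_j^kx_{j,c}^k$. By (2) and duality in $\ell_{p/2}$, there is a probability measure $\mu$ on $C^k$ with
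$$\big\|(\rho^*(z_c^k))_c\big\|_p^2\le\sum_c\mu_c^{1-2/p}\sum_j(y_j^kx_{j,c}^k)^2\le\sum_j(y_j^k)^2\mu(C_j^k)^{1-2/p}\le1.$$
The middle step is Hölder's inequality. Now (5) gives $\|\widetilde{\mathcal S}\|_{p_\sigma}\ge\kappa_q^d\sum_ja_j\prod_ky_j^k$, proving the first claim.

In the other direction, by (2) and Hölder's inequality, every $z$ feasible in (5) satisfies
$$\sum_c\mu_c^{1-2/p}\|z_c^k\|_2^2\le1\quad\text{for every probability measure }\mu\text{ on }C^k.\tag{9}$$
For a block tensor, $C_j^k$ has a single element $c$, and (9) shows that $y_j^k=|z_{c,j}^k|$ satisfies (8). Hence $L(a)\le\Psi(a)$.

Finally, let $d=2$ and $a\ne0$, and normalize $\Psi(a)=1$. For probability measures $\mu$ on $C^1$ and $\nu$ on $C^2$, write $\bar\mu_j=\mu(C_j^1)$ and $\bar\nu_j=\nu(C_j^2)$. For $\alpha,\beta\in[0,1]^m$, put
$$H=\sum_j\Big(\alpha_j\bar\mu_j^{2/r}+\beta_j\bar\nu_j^{2/r}-2a_j\sqrt{\alpha_j\beta_j}\Big).$$
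The definition of $\Psi$ and homogeneity give
$$\sum_ja_j\sqrt{\alpha_j\beta_j}\le\Big(\max_\mu\sum_j\alpha_j\bar\mu_j^{2/r}\Big)^{1/2}\Big(\max_\nu\sum_j\beta_j\bar\nu_j^{2/r}\Big)^{1/2},$$
so $\max_{\mu,\nu}H\ge0$. The function $H$ is continuous, convex in $(\alpha,\beta)$ and concave in $(\mu,\nu)$. By the minimax theorem [16], a single pair $(\mu,\nu)$ makes $H\ge0$ for all $\alpha,\beta$. Taking $\alpha,\beta$ supported on one index and optimizing their ratio, we get
$$a_j\le(\bar\mu_j\bar\nu_j)^{1/r}\quad\text{for all }j.\tag{10}$$
Since $\sum_j\bar\mu_j\bar\nu_j=1$, this proves $\|a\|_r\le1$.

Give $\mathcal S_j$ the entries $a_j(\mu_c\nu_{c'}/(\bar\mu_j\bar\nu_j))^{1/q}$, with $\mathcal S_j=0$ if $a_j=0$. It has rank at most one and spectral $p$-norm $a_j$. Since $\frac1q=\frac12+\frac1r$, the Cauchy–Schwarz inequality and (10) bound its contribution to (5) by
$$\Big(\sum_c\mu_c^{2/r}(z_{c,j}^1)^2\Big)^{1/2}\Big(\sum_{c'}\nu_{c'}^{2/r}(z_{c',j}^2)^2\Big)^{1/2}.$$
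By Cauchy–Schwarz and (9), these terms sum to at most one. Thus $L(a)\le1$. □

For $d\ge3$ and partitions that are not block partitions, we do not claim that $\Psi$ is within a constant factor of $L$.

**Example 4.3** Let $p>d$. Suppose that $\mathcal T$ has $m_1\times\cdots\times m_d$ blocks, each of spectral $p$-norm one, where $m_1\le\cdots\le m_d$ and $m_1$ divides $m_2$. Select $m_2$ blocks that have distinct positions in every mode $k\ge2$ and use each mode-1 position equally often. On them put $y^1_j=m_1^{1/2-1/p}m_2^{-1/2}$ and $y^k_j=m_2^{-1/p}$ for $k\ge2$, and put zero elsewhere. Then
$$\|\mathcal T\|_{p_\sigma}\ge2^{-d/2}\,m_1^{1/2-1/p}\,m_2^{1/2-(d-1)/p},$$
whereas (1) gives the lower bound $1$.

We now ask what can be said without knowing the pattern, as in (1). For sharpness we need a one-sided central limit estimate, based on the integral formula used in [4].

**Lemma 4.4** *For $1\le q<2$ and $\gamma>\gamma_q$ there is $\delta>0$ with the following property. If finitely many independent symmetric random variables $\xi_i$ have variances $v_i\le\delta$ with $\sum_iv_i\le1$, then $\|\sum_i\xi_i\|_{L_q}\le\gamma$.*

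*Proof* For any random variable $X$, $\mathbb E|X|^q$ is a fixed positive multiple of $\int_0^\infty(1-\mathbb E\cos tX)t^{-1-q}dt$. For $X=\sum_i\xi_i$ we have $1-\mathbb E\cos tX\le\min\{2,t^2/2\}$. If $\delta t^2<2$, then also
$$\mathbb E\cos tX=\prod_i\mathbb E\cos t\xi_i\ge\prod_i(1-v_it^2/2)\ge(1-\delta t^2/2)^{1/\delta}.$$
These bounds do not depend on the $\xi_i$, and the last expression tends to $e^{-t^2/2}$ as $\delta\to0$. Dominated convergence completes the proof. □

**Theorem 4.5** *Let $a$ and $b$ be as in Theorem 3.1.*

*(i) Let $d=2$ and $2<p\le\infty$, and let $\frac1r=\frac12-\frac1p$ and $\frac1{r'}=\frac12+\frac1p$. For all matrices and all arbitrary partitions,*
$$\|\mathcal T\|_{p_\sigma}\ge K_p\|a\|_r,\qquad\|\mathcal T\|_{p_*}\le K_p^{-1}\|b\|_{r'}.\tag{11}$$
*The best constant $K_p$ is the same in both inequalities, and $\frac12\le\kappa_q^2\le K_p\le\gamma_q^2$. It equals $\gamma_q^2$ for $2<p\le2.18$, and $K_\infty=2/\pi$. No positive constant allows a smaller exponent than $r$ or a larger exponent than $r'$.*

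*(ii) If $d\ge3$ or $p\le2$, no inequality of the form (11) holds for all tensors and partitions with a finite exponent in place of $r$, or with an exponent greater than $1$ in place of $r'$.*

*Proof* Let $s$ and $s'$ be conjugate and $K>0$. The inequalities $L\ge K\|\cdot\|_s$ and $L^\circ\le K^{-1}\|\cdot\|_{s'}$ both say that $\{L\le1\}$ lies in the $\ell_s$-ball of radius $1/K$. By Theorem 3.1, it therefore suffices to treat the spectral $p$-norm.

**(1) The exponents.** Theorem 4.2 gives (11) with the constant $\kappa_q^2$. Now take $1\times\cdots\times1\times m$ blocks and $a=(1,\dots,1)$.

- If $p\le d$, then $L(a)=1$.
- If $p>d\ge3$, then (8) forces $\|y^1\|_2,\|y^2\|_2\le1$ and $\|y^k\|_\infty\le1$. So $L(a)\le\Psi(a)\le1$.
- If $p>d=2$, then (8) forces $\|y^1\|_2,\|y^2\|_p\le1$. So $L(a)\le\Psi(a)\le m^{1/r}$.

As $L(a)$ is attained, letting $m\to\infty$ proves all claims about exponents.

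**(2) The bound $K_\infty\ge2/\pi$.** Let $d=2$ and $p=\infty$, and let $y^1,y^2$ attain $\Psi(a)$. Each $\mathcal T_j$ attains its norm at sign vectors $x_j^1,x_j^2$, which we extend by zero. For each mode-$k$ index $i$, the vector $(y_j^kx_{j,i}^k)_j$ has Euclidean norm at most one by (8). Complete it to a unit vector $u_i^k\in\mathbb R^{m+2}$, using coordinate $m+k$ only. If the entry $(i,l)$ belongs to $\mathcal T_j$, then
$$\langle u_i^1,u_l^2\rangle=y_j^1y_j^2\,x_{j,i}^1x_{j,l}^2,\qquad x_{j,i}^1x_{j,l}^2\in\{-1,1\}.$$

For a standard Gaussian vector $g$ and unit vectors $u,v$, Grothendieck's identity (see [14]) reads $\mathbb E[\operatorname{sgn}\langle g,u\rangle\operatorname{sgn}\langle g,v\rangle]=\frac2\pi\arcsin\langle u,v\rangle$. Evaluating $\mathcal T$ at the vectors $(\operatorname{sgn}\langle g,u_i^k\rangle)_i$ and taking expectations gives
$$\|\mathcal T\|_{\infty_\sigma}\ge\frac2\pi\sum_ja_j\arcsin(y_j^1y_j^2)\ge\frac2\pi\Psi(a)\ge\frac2\pi\|a\|_2.$$

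**(3) The bound $K_p\le\gamma_q^2$.** Fix $\gamma>\gamma_q$, take $\delta$ from Lemma 4.4, and choose $n$ with $n^{2/p-1}\le\delta$. For a positive integer $N$, index the rows by $(l_i,\varepsilon_i)_{i\in[n]}\in([N]\times\{-1,1\})^n$ and the columns by $(i,\eta)\in[n]\times\{-1,1\}^N$. Let $\mathcal T$ have the entries
$$(nN)^{1/2}\Lambda^{-1/q}\,\varepsilon_i\eta_{l_i},$$
where $\Lambda$ is the total number of entries.

For $(i,l)\in[n]\times[N]$, take the submatrix formed by the rows with $l_i=l$ and the columns with first coordinate $i$. These $nN$ submatrices partition $\mathcal T$. Each has rank one and contains $\Lambda/(nN)$ entries, so its spectral $p$-norm is $(nN)^{1/2-1/q}=(nN)^{-1/r}$. Thus $\|a\|_r=1$.

Up to normalization, a unit $\ell_p$-vector on the columns is a family of functions $v_i(\eta)$ whose norms $\sigma_i=\|v_i\|_{L_p}$ satisfy $n^{-1/p}\|\sigma\|_p=1$. In particular,
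$$\sum_i\sigma_i^2/n\le1,\qquad\sigma_i^2/n\le n^{2/p-1}\le\delta.\tag{12}$$
Put $z_{i,l}=\mathbb E[v_i(\eta)\eta_l]$, so that $\|z_i\|_2\le\sigma_i$ by Bessel's inequality. The image of this unit vector under $\mathcal T$ has $\ell_q$-norm $\|\sum_i\xi_i\|_{L_q}$, where the row is uniformly random and
$$\xi_i=\sqrt{N/n}\;\varepsilon_iz_{i,l_i}.$$

Split $z_i=z_i'+z_i''$, where $z_i'$ retains the entries whose squares exceed $\delta\gamma^2\sigma_i^2$. There are at most $M=1/(\delta\gamma^2)$ such entries. Split $\xi_i=\xi_i'+\xi_i''$ accordingly. As $\xi_i'$ is nonzero with probability at most $M/N$, Hölder's inequality gives
$$\|\xi_i'\|_{L_q}\le(M/N)^{1/r}\|\xi_i'\|_{L_2}\le(M/N)^{1/r}.$$

We claim that $\|z_i''\|_2\le\gamma\sigma_i$. Otherwise $u=z_i''/\|z_i''\|_2$ satisfies $u_l^2\le\delta$ for all $l$. Lemma 4.4 and Hölder's inequality then give the contradiction
$$\|z_i''\|_2=\mathbb E\Big[v_i(\eta)\sum_lu_l\eta_l\Big]\le\gamma\sigma_i.$$

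Hence the independent symmetric variables $\xi_i''/\gamma$ have variances at most $\sigma_i^2/n$. By (12) and a second use of Lemma 4.4, $\|\sum_i\xi_i''\|_{L_q}\le\gamma^2$. Altogether,
$$K_p\le\|\mathcal T\|_{p_\sigma}\le\gamma^2+n(M/N)^{1/r}.$$
Let $N\to\infty$ and then $\gamma\to\gamma_q$. The exact values follow because $\kappa_q=\gamma_q$ for $2<p\le2.18$ and $\gamma_1^2=2/\pi$. □

The weights in (10) are modelled on Grothendieck's factorization theorem and its lattice version due to Krivine (see [14]). Those theorems offer another route to (11), with the constant $1/K_G$, where $K_G$ is the real Grothendieck constant. Since $K_G>\pi/2$, that route does not reach the sharp values above. We have not determined $K_p$ for the finite $p$ with $\kappa_q<\gamma_q$, and we leave open whether $K_p=\gamma_q^2$ for all $p>2$.
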